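\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}

\def\R{{\mathbb R}}
\def\Rp{{\mathbb R_+^2}}
\def\eps{{\varepsilon}}
\def\ind{{\mathbf 1}}

\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{defi}[lem]{Definition}

\title{A short proof of the isoperimetric inequality for exponential measure on the quadrant with $\ell_1$-metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of a theorem of Strzelecka: for the product exponential measure on $[0,\infty)^2$ with the $\ell_1$-metric, a simplex $\{x+y\le r\}$ or its complement minimises the boundary measure among Borel sets of a given measure. We cut the quadrant along one line $x+y=\mathrm{const}$ and integrate the one-dimensional Brunn--Minkowski inequality on either side of it. The argument applies directly to any Borel set, without approximation or symmetrisation.
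\end{abstract}

\section{Introduction and main result}

Let $\mu$ be a Borel probability measure on a metric space. For a Borel set $A$ and $h>0$, write $A^h$ for the set of points at distance less than $h$ from $A$. The boundary measure of $A$ is
\[
  \mu^+(A):=\liminf_{h\to0+}\frac{\mu(A^h)-\mu(A)}{h}.
\]
The isoperimetric problem asks for the minimum of $\mu^+(A)$ when $\mu(A)$ is prescribed, and for sets which attain it.

The classical solutions are caps on the sphere (L\'evy \cite{Lev}, Schmidt \cite{Sch}) and half-spaces in Gauss space (Borell \cite{Bor}, Sudakov and Tsirelson \cite{ST}). On the discrete cube the same role is played by Hamming balls (Harper \cite{Har}). For products of exponential measures, Bobkov \cite{Bob} studied isoperimetry with respect to the supremum distance, and Strzelecka \cite{Str} solved the two-dimensional problem for the $\ell_1$-distance. Her theorem is the subject of this note.

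Let $\nu$ be the measure with density $e^{-x-y}$ on the quadrant $\Rp=[0,\infty)^2$, which we equip with the $\ell_1$-metric. Put $\Delta_r:=\{(x,y)\in\Rp: x+y\le r\}$.

\begin{defi}\label{def_star}
For a Borel set $A\subset\Rp$ with $0<\nu(A)<1$ let
\[
  A^*:=\begin{cases}
    \Delta_r & \text{if } \nu(A)\ge\frac12,\\
    \Rp\setminus\Delta_r & \text{if } \nu(A)<\frac12,
  \end{cases}
\]
with $r>0$ chosen so that $\nu(A^*)=\nu(A)$. If $\nu(A)$ is $0$ or $1$, let $A^*$ be $\emptyset$ or $\Rp$, respectively.
\end{defi}

\begin{thm}[Strzelecka \cite{Str}]\label{main_theorem}
Every Borel set $A\subset\Rp$ satisfies
\begin{equation}\label{isoper}
  \nu^+(A)\ge\nu^+(A^*).
\end{equation}
\end{thm}

As observed in \cite{Str}, the theorem also solves the isoperimetric problem for the symmetric exponential measure on $\R^2$ within the class of sets symmetric about both axes. Its analogue in $\R_+^n$ is conjectured there. We treat only $n=2$.

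The proof in \cite{Str} is the only earlier one known to us. It reduces the problem to finite unions of balls and then, by a subadditivity lemma, to connected sets. A connected set is symmetrised and compared with a trapezoid $\Delta_b\setminus\Delta_a$, and a separate case analysis compares the trapezoid with $A^*$. The proof below needs none of these steps, and uses only Fubini's theorem and calculus.

We do keep three ideas from \cite{Str}: slicing along the lines $x+y=t$, the growth estimate for a single slice, and the fact that a shift by $h$ along an axis changes the density by the factor $e^{\pm h}$. The growth estimate appears there in the proof of Lemma~12. It is a case of the Brunn--Minkowski inequality on the line, and we prove it in Lemma~\ref{lem_sections}. What is new is to treat $A$ and the complement of its neighbourhood on an equal footing, and to use this symmetry to find a single level at which to cut the quadrant.

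The rest of the note is arranged as follows. We first compare the sections of two sets lying far apart (Lemma~\ref{lem_sections} and Corollary~\ref{cor_levels}). Integrating, we bound from below the measure of the gap between the two sets (Lemma~\ref{lem_gap}). Theorem~\ref{main_theorem} follows when the width of the gap tends to zero.

\section{Proof of Theorem \ref{main_theorem}}

For a Borel set $E\subset\Rp$ and $t\ge0$ let $E_t:=\{x\in[0,t]:(x,t-x)\in E\}$, and let $|E_t|$ be the Lebesgue measure of this section. By Fubini's theorem,
\[
  \nu(E)=\int_0^\infty |E_t|\,e^{-t}dt.
\]
In particular,
\begin{equation}\label{simplex}
  \nu(\Rp\setminus\Delta_r)=(1+r)e^{-r},\qquad
  \nu^+(\Delta_r)=\nu^+(\Rp\setminus\Delta_r)=re^{-r}.
\end{equation}
We shall use that $te^{-t}$ increases on $[0,1]$, decreases on $[1,\infty)$, and is less than $\frac12$.

Until the end of the proof of Lemma~\ref{lem_gap} we fix $h>0$ and a partition of $\Rp$ into Borel sets $A$, $B$, $C$ (possibly empty) such that
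\begin{equation}\label{separated}
  \|z-w\|_1>h\qquad\text{for all } z\in A,\ w\in B.
\end{equation}
This assumption is symmetric in $A$ and $B$. We write $a(t):=|A_t|$, $b(t):=|B_t|$ and $c(t):=|C_t|$, so that
\[
  a(t)+b(t)+c(t)=t.
\]

\begin{lem}\label{lem_sections}
Let $t,u\ge0$ and $|t-u|\le h$. Then $a(t)+b(u)\le\max\{t,u\}$. If both $a(t)$ and $b(u)$ are positive, then $a(t)+b(u)\le\min\{t,u\}$.
\end{lem}

\begin{proof}
The first claim is clear when one of the terms vanishes, so it is enough to prove the second. By symmetry we may assume that $u=t+\delta$ with $0\le\delta\le h$. If $x\in A_t$ and $0\le\theta\le\delta$, then the point $(x,t-x)+(\theta,\delta-\theta)$ is at distance $\delta$ from a point of $A$. Hence $x+\theta\in[0,u]\setminus B_u$. Fixing any $x_0\in A_t$, we see that $[0,u]\setminus B_u$ contains the three disjoint sets
\[
  A_t\cap[0,x_0),\qquad [x_0,x_0+\delta],\qquad \big(A_t\cap(x_0,t]\big)+\delta.
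\]
Thus $u-b(u)\ge a(t)+\delta$, that is, $a(t)+b(u)\le t$.
\end{proof}

Next we mark the levels near which one of the two sets almost fills a section.

\begin{defi}
Let $F_A$ be the closure of $\{t\ge0: a(t+h)\ge t\}$, and let $F_B$ be the closure of $\{t\ge0: b(t+h)\ge t\}$.
\end{defi}

\begin{cor}\label{cor_levels}
The following statements hold, as do those obtained by exchanging $A$ with $B$ and $a$ with $b$.
\begin{enumerate}
\item[(i)] For every $t\ge0$ we have $c(t)\ge a(t+h)-a(t)-h\ind_{F_A}(t)$.
\item[(ii)] If $t\in F_A$, then $b\le 2h$ on the interval $(t,t+2h)$.
\end{enumerate}
\end{cor}

\begin{proof}
Part (i) says that $a(t+h)+b(t)\le t+h\ind_{F_A}(t)$. For $t\in F_A$ this is the first claim of Lemma~\ref{lem_sections}. For $t\notin F_A$ each term on the left is at most $t$. So the inequality is trivial if one of them vanishes, and otherwise it is the second claim of the lemma.

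For (ii), let $u\in(t,t+2h)$. There is $t'\ge0$ with $a(t'+h)\ge t'$ so close to $t$ that $u\in(t',t'+2h)$. Lemma~\ref{lem_sections} gives $t'+b(u)\le a(t'+h)+b(u)\le t'+2h$.
\end{proof}

The next lemma is the main step.

\begin{lem}\label{lem_gap}
Under assumption \eqref{separated}, for every $r>0$,
\[
  \nu(C)\ge h\min\big\{re^{-r},\ \nu(A)-e^{-r},\ \nu(B)-e^{-r}\big\}-8h^2.
\]
\end{lem}

\begin{proof}
The sets $F_A$ and $F_B$ are closed and contain $0$. Exchanging $A$ and $B$ if necessary, we may assume that
\[
  p:=\max\big(F_A\cap[0,r]\big)\le\max\big(F_B\cap[0,r]\big).
\]
Let $s:=\min(F_B\cap[p,r])$. By these choices,
\begin{equation}\label{choice}
  F_B\cap[p,s)=\emptyset,\qquad F_A\cap(p,r]=\emptyset,
\end{equation}
and by Corollary~\ref{cor_levels}(ii),
\begin{equation}\label{windows}
  b\le2h \ \text{ on } (p,p+2h),\qquad a\le2h \ \text{ on } (s,s+2h).
\end{equation}
We estimate separately the parts of $C$ below and above the level $s+h$.

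On $[p,s)$ we have $c(t)\ge b(t+h)-b(t)$, by \eqref{choice} and Corollary~\ref{cor_levels}(i). Hence $\int_p^s c\ge\int_s^{s+h}b-\int_p^{p+h}b$. Adding $\int_s^{s+h}c$ to both sides and using \eqref{windows}, we get
\[
  \int_p^{s+h}c(t)\,dt\ge\int_s^{s+h}\big(t-a(t)\big)dt-\int_p^{p+h}b(t)\,dt\ge hs-4h^2.
\]
Since $c\ge0$ and $e^{-h}\ge1-h$, it follows that
\begin{equation}\label{below}
  \int_0^{s+h}c(t)e^{-t}dt\ge e^{-s-h}(hs-4h^2)\ge hse^{-s}-5h^2.
\end{equation}

On $(s+h,\infty)$ we have $c(t)\ge a(t+h)-a(t)-h\ind_{(r,\infty)}(t)$, again by \eqref{choice} and Corollary~\ref{cor_levels}(i). Therefore
\begin{align}
  \int_{s+h}^\infty c(t)e^{-t}dt
  &\ge(e^h-1)\int_{s+2h}^\infty a(t)e^{-t}dt-\int_{s+h}^{s+2h}a(t)e^{-t}dt-he^{-r}\notag\\
  &\ge h\int_s^\infty a(t)e^{-t}dt-he^{-r}-3h^2.\label{above}
\end{align}
In the last step we used $e^h-1\ge h$, the bound $\int_s^{s+2h}a(t)e^{-t}dt\le\int_s^{s+2h}te^{-t}dt\le h$, and \eqref{windows}.

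{\bf Case 1.} Suppose that $s\ge1$. As $s\le r$, we have $se^{-s}\ge re^{-r}$, and \eqref{below} alone gives $\nu(C)\ge hre^{-r}-5h^2$.

{\bf Case 2.} Suppose that $s<1$. Then $a(t)e^{-t}\le te^{-t}\le se^{-s}$ on $[0,s]$, and so $\int_0^s a(t)e^{-t}dt\le se^{-s}$. Adding \eqref{below} and \eqref{above}, we obtain $\nu(C)\ge h\big(\nu(A)-e^{-r}\big)-8h^2$.
\end{proof}

It remains to choose $B$ and $r$.

\begin{proof}[Proof of Theorem \ref{main_theorem}]
If $\nu(A)$ is $0$ or $1$, then $\nu^+(A^*)=0$ and \eqref{isoper} is trivial. Otherwise take $r$ from Definition~\ref{def_star}. By \eqref{simplex},
\[
  \min\{\nu(A),1-\nu(A)\}=(1+r)e^{-r},\qquad \nu^+(A^*)=re^{-r}.
\]
For $\eps>0$ put $B:=\Rp\setminus A^\eps$ and $C:=A^\eps\setminus A$. Then
\[
  \nu(A)-e^{-r}\ge re^{-r},\qquad
  \nu(B)-e^{-r}=1-\nu(A)-\nu(C)-e^{-r}\ge re^{-r}-\nu(C).
\]
Condition \eqref{separated} holds for every $h\in(0,\eps)$. Applying Lemma~\ref{lem_gap} and letting $h$ increase to $\eps$, we find that $\nu(C)\ge\eps\big(re^{-r}-\nu(C)\big)-8\eps^2$. Equivalently,
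\[
  \frac{\nu(A^\eps)-\nu(A)}{\eps}\ge\frac{re^{-r}-8\eps}{1+\eps}.
\]
Letting $\eps\to0+$ gives \eqref{isoper}.
\end{proof}

\end{document}
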